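# The effect of a discontinuous Jacobian on the solution set of calm systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a differentiable system of nonlinear equations in $n$ unknowns which is calm, that is, which satisfies a local error bound with some constant $\omega$. Behling and Iusem proved that if the Jacobian is continuous, then its rank is locally constant on the solution set. We ask how large a discontinuity is needed to destroy this property. We prove that it persists whenever the local oscillation of the Jacobian, in the spectral norm, is less than $c_n\omega$, where $c_1=2$ and $c_n=\sqrt{2n/(n-1)}$ for $n\ge2$. If the number of equations is unrestricted, this constant cannot be increased for any $n$. Below the same threshold, the solution set is locally a homology manifold, and a topological manifold if its dimension is not 3 or 4, although it need not be a graph.

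**Keywords** Calmness · error bound · nonlinear equations · constant rank · discontinuous Jacobian

**Mathematics Subject Classification** 65H10 · 90C30 · 26B10 · 57P05

## 1 Introduction

Our object of study is the system

$$H(x)=0,\tag{1}$$

where $H:\mathbb R^n\to\mathbb R^m$ is Fréchet differentiable. Its Jacobian $J(x)\in\mathbb R^{m\times n}$ is not assumed to be continuous. The solution set $X$ is supposed nonempty, and we write $D(x):=\operatorname{dist}[x,X]$. Vectors carry the Euclidean norm, matrices carry the spectral norm, and $\mathcal B(x,\delta)$ is an open ball.

**Definition 1** Let $\omega>0$ and $\theta\ge0$. Problem (1) is *$(\omega,\theta)$-calm* at $x^*\in X$ if there is $\delta>0$ such that, for all $x,x'\in\mathcal B(x^*,\delta)$,

$$\omega D(x)\le\|H(x)\|,\tag{2}$$

$$\|J(x)-J(x')\|\le\theta.\tag{3}$$

Inequality (2) is the usual calmness condition. It replaces nonsingularity in the analysis of Newton-type methods near nonisolated solutions (see [6], [14]). Inequality (3) measures the discontinuity of $J$. If $J$ is continuous, any $\theta>0$ will do.

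For continuous $J$, Behling and Iusem [1] showed that calmness makes $\operatorname{rank}J$ locally constant on $X$, and makes $X$ locally a differentiable manifold. A counterpart for minimizers of $C^2$ functions is given in [13]. Example 4 in [1], due to Izmailov, shows that both conclusions can fail when $J$ is bounded but discontinuous. This leads to our question: *how large must $\theta/\omega$ be for the rank to change?*

An elementary argument covers $\theta<\omega$. The nonzero singular values of $J$ at solutions near $x^*$ are at least $\omega$, so two such Jacobians of different rank are at least $\omega$ apart. One might expect the answer to be 1. It is in fact

$$c_1:=2,\qquad c_n:=\sqrt{\frac{2n}{n-1}}\quad(n\ge2),$$

which always exceeds $\sqrt2$. More precisely, the rank is locally constant on $X$ if $\theta<c_n\omega$. For every $c>c_n$ there is a system, with a suitable number of equations, for which $\theta\le c\,\omega$ and the rank is not locally constant. We do not decide the case of equality.

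Between $1$ and $c_n$ the set $X$ need not be a graph, so we argue topologically. The closest geometric result we know is due to Lytchak [10]: a connected set of positive reach whose tangent cones are all subspaces is a $C^{1,1}$ manifold. Our sets have tangent subspaces, but need not have positive reach. Tangent subspaces alone do not give a manifold, as the branching level sets of Elekes [5] show.

Several tools are borrowed. Lemma 3 is a midpoint iteration in the spirit of Michael's paraconvex sets [12]. Lemma 5 uses the computation behind Jung's theorem [9]. For $n\geq2$, $c_n$ is the edge of the regular simplex inscribed in the unit sphere of $\mathbb R^{n-1}$, a quantity which also appears as a modulus of discontinuity in [4]. The flow along which $D$ increases comes from [7] and [3]. Baire's theorem is combined with local homology in [2], and our gluing argument is modeled on the construction of the fundamental class in [8, Section 3.3].

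Section 2 contains the constant rank theorem. In Section 3 we show that its constant is optimal and describe the solution set. Section 4 comments briefly on iterative methods.

## 2 The main result

Throughout this section we take $x^*=0$ and assume that (2) and (3) hold with $\theta<c_n\omega$. Since $c_n\le2$, we have

$$q:=\frac12+\frac{\theta}{4\omega}<1,\qquad \Lambda:=\frac1{1-q}\ge2 .$$

We work in a ball $\Omega:=\mathcal B(0,\delta_0)$ with $(1+2\Lambda)\delta_0\le\delta$. For $y\in X\cap\Omega$ we put $T_y:=\operatorname{Kernel}J(y)$. The orthogonal projection onto a subspace $T$ is denoted by $\pi_T$.

The first two lemmas use only the error bound.

**Lemma 1** *For every $y\in X\cap\Omega$ we have $D(y+v)=\operatorname{dist}[v,T_y]+o(\|v\|)$.*

*Proof* If $v\in T_y$, then $\omega D(y+v)\le\|H(y+v)\|=o(\|v\|)$. Projecting a general $v$ onto $T_y$ gives the inequality "$\le$". Conversely, let $y+v'$ be a solution nearest to $y+v$. Then $\|v'\|\le2\|v\|$ and $J(y)v'=o(\|v\|)$. Hence $\operatorname{dist}[v',T_y]=o(\|v\|)$, which gives "$\ge$". □

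Let $0<\varepsilon\le1/2$. We call $X$ *$(\varepsilon,\rho)$-flat at $b\in X\cap\Omega$ along a subspace $T$* if

$$\big|D(b+v)-\operatorname{dist}[v,T]\big|\le\varepsilon\|v\|\quad\text{whenever }\|v\|\le\rho.\tag{4}$$

In that case Lemma 1 gives $T\cap T_b^\perp=T^\perp\cap T_b=\{0\}$, so $\dim T=\dim T_b$.

**Lemma 2** *Let $0<\varepsilon\le1/2$.*

(a) *$X\cap\Omega$ is a countable union of relatively closed sets, on each of which (4) holds with a single $T$ and a single $\rho>0$.*

(b) *Every nonempty locally closed set $F\subset X\cap\Omega$ has a nonempty relatively open subset $F'$ on which (4) holds with a single $T$ and a single $\rho>0$.*

*Proof* Condition (4) is closed in $b$. Let $T$ run through a countable dense family of subspaces, and let $\rho$ run through the numbers $1/k$. By Lemma 1, the corresponding sets cover $X\cap\Omega$. This is (a), and (b) follows from Baire's theorem. □

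The next two lemmas need only $\theta<2\omega$.

**Lemma 3** *Any $y,y'\in X\cap\Omega$ are joined by a path in $X$ which stays within distance $\Lambda\|y-y'\|$ of $y$.*

*Proof* Let $z:=(y+y')/2$ and $v:=(y'-y)/2$. Choose a unit vector $e$ with $\langle e,H(z)\rangle=\|H(z)\|$. The mean value theorem on the two halves of the segment gives points $\xi,\xi'$ with

$$\|H(z)\|=\langle e,J(\xi)v\rangle=-\langle e,J(\xi')v\rangle .$$

Therefore $2\omega D(z)\le\theta\|v\|$, and a solution nearest to $z$ is within $q\|y-y'\|$ of both $y$ and $y'$.

Insert this solution between $y$ and $y'$, and repeat with each consecutive pair. After $k$ rounds, consecutive points are at most $q^k\|y-y'\|$ apart. All points stay within $\Lambda\|y-y'\|$ of $y$, and hence in $\mathcal B(0,\delta)$. The resulting polygonal paths converge uniformly to a path in $X$. □

**Lemma 4** *Let $W\subset\Omega$ be open, and let $Z\subset X\cap W$ be closed in $W$ but not open in $X$. Let $0<\varepsilon<1/(4\Lambda)$. Then there are $b\in Z$, $x\in X$, a subspace $T$ and an arbitrarily small $h>0$ such that $X$ is $(\varepsilon,2\Lambda h)$-flat at $b$ along $T$ and*

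$$\|x-b\|\le\Lambda h,\qquad \mathcal B(x,h)\cap Z=\emptyset,\qquad \mathcal B(b,2\Lambda h)\subset W.$$

*Moreover, $\hat x:=b+\pi_T(x-b)$ satisfies $\|\hat x-x\|<h/4$.*

*Proof* The set $F:=Z\cap\overline{X\setminus Z}$ is nonempty and closed in $W$. Take $F'$, $T$ and $\rho$ from Lemma 2, and fix $b_0\in F'$. Choose $x\in X\setminus Z$ close to $b_0$ and put $h:=\operatorname{dist}[x,Z]$, so that $0<h\le\|x-b_0\|$.

Join $x$ to a nearest point of $Z$ by Lemma 3, and let $b$ be the first point of the path that lies in $Z$. Then $b\in F$ and $\|x-b\|\le\Lambda h$. If $x$ is close enough to $b_0$, we also have $b\in F'$, $2\Lambda h\le\rho$ and $\mathcal B(b,2\Lambda h)\subset W$. The last assertion follows from (4) with $v=x-b$. □

For $x\notin X$, let $\partial D(x)$ be the convex hull of the unit vectors $(x-y)/D(x)$, where $y$ ranges over the solutions nearest to $x$. The directional derivative of $D$ at $x$ along $v$ is $\min\{\langle u,v\rangle:u\in\partial D(x)\}$. We call $x$ a *peak* if $0$ is an interior point of $\partial D(x)$. The constant $c_n$ enters through the following lemma.

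**Lemma 5** *There is $\mu\in(0,1/2]$ such that $\operatorname{dist}[0,\partial D(x)]\ge2\mu$ for every $x\in\Omega\setminus X$ which is not a peak.*

*Proof* The point $\bar u$ of $\partial D(x)$ nearest to $0$ is a boundary point, so it lies in a supporting hyperplane. By Carathéodory's theorem in this hyperplane,

$$\bar u=\sum_{i=1}^n\lambda_iu_i$$

is a convex combination of only $n$ vectors $u_i=(x-y_i)/D(x)$, with each $y_i$ a nearest solution.

Let $e:=H(x)/\|H(x)\|$. The mean value theorem on $[y_i,x]$ yields vectors $g_i=J(\xi_i)^\top e$ with

$$\langle g_i,u_i\rangle=\|H(x)\|/D(x)\ge\omega .$$

Put $\bar g:=\sum\lambda_ig_i$. By (3),

$$\sum_i\lambda_i\|g_i-\bar g\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|g_i-g_j\|^2\le\frac{\theta^2}2\Big(1-\sum_i\lambda_i^2\Big)\le\frac{\theta^2}{c_n^2}.$$

With $L:=\|J(0)\|+\theta+\omega$ we obtain

$$\omega\le\sum_i\lambda_i\langle g_i-\bar g,u_i\rangle+\langle\bar g,\bar u\rangle\le\frac\theta{c_n}+L\|\bar u\|.$$

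It suffices to take $\mu:=(\omega-\theta/c_n)/(2L)$. □

At each point $x$ as in Lemma 5 there is a unit vector $v$ with $\langle u,v\rangle\ge2\mu$ for all $u\in\partial D(x)$. By upper semicontinuity of nearest points, $\langle u,v\rangle>\mu$ for all $u\in\partial D(x')$ when $x'$ is near $x$. These points $x$ therefore form an open set. On it, a partition of unity gives a smooth vector field of norm at most 1 whose flow $\varphi_t$ satisfies

$$\|\varphi_t(x)-x\|\le t,\qquad D(\varphi_t(x))\ge D(x)+\mu t\tag{5}$$

for $t\ge0$, as long as it is defined. We now show that peaks do not obstruct this flow near the origin.

**Lemma 6** *Some neighborhood of $0$ contains no peak.*

*Proof* For $x\notin X$ and $u\in\partial D(x)$ we have

$$D(x+v)\le D(x)+\langle u,v\rangle+\frac{\|v\|^2}{2D(x)}.$$

At a peak $p$ this gives $D(x)\le D(p)-a\|x-p\|$ for some $a>0$ and all $x$ near $p$. Applied at such a point $x\ne p$ with $v=p-x$, it then gives $\langle u,p-x\rangle>0$ for all $u\in\partial D(x)$. Thus peaks are isolated, and they are strict local maximizers of $D$.

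By (5), every maximal forward trajectory has finite duration and converges to a peak or to a point of $\partial\Omega$. Define the *basin* $U$ of a peak $p\in\Omega$ to consist of $p$ and the points whose trajectory ends at $p$. Since $p$ is an isolated peak and a strict local maximizer, $U$ contains a neighborhood of $p$. By continuity of the flow, $U$ is open. By (5), every $x\in U$ satisfies

$$D(x)\le D(p),\qquad\|x-p\|\le D(p)/\mu\le\|p\|/\mu.\tag{6}$$

Suppose that $p$ is so close to $0$ that $\overline U\subset\mathcal B(0,\delta_0/2)$ and $D(p)<\mu\delta_0/2$.

We first claim that $\partial U\subset X$. A point of $\partial U\setminus X$ lies in no basin, because basins are open and disjoint. Its trajectory must end on $\partial\Omega$, so it reaches values of $D$ above $D(p)$. The same then holds for nearby points of $U$, which contradicts (6).

Next we claim that $\partial U$ is open in $X$. If it is not, apply Lemma 4 with $W=\Omega$, $Z=\partial U$, $\varepsilon<\mu/4$ and $\Lambda h<D(p)$. Take a point of $U$ within $\Lambda h/2$ of $b$. On its way to $p$, its trajectory passes through a point $x'\in U$ with $\|x'-b\|=\Lambda h$, and $D(x')\ge\mu\Lambda h/2$ by (5). By (4), there is a unit vector $w\in T^\perp$ with $\langle w,x'-b\rangle>\varepsilon\Lambda h$. The convex set

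$$\{b+v:\ \|v\|<2\Lambda h,\ \langle w,v\rangle>\varepsilon\|v\|\}$$

contains $x'$. By (4) it misses $X$, and hence $\partial U$. So it is contained in $U$. It also contains $\hat x+(h/2)w$, which lies in $\mathcal B(x,h)$. As $x\notin U$, the ball $\mathcal B(x,h)$ meets $\partial U$, contrary to Lemma 4.

Thus $\partial U$ is a nonempty, open and closed subset of $X$. By Lemma 3 it contains $X\cap\Omega$. If peaks accumulated at $0$, then (6) would give $X\cap\Omega=\{0\}$. But then every point near $0$ would have a unique nearest solution, and could not be a peak. □

We shrink $\Omega$ so that it contains no peak. Forward trajectories in $\Omega\setminus X$ then exist as long as they stay in $\Omega$.

In the rest of this section, $\mathsf H_j$ denotes singular homology with coefficients in $\mathbb Z_2$. Given an integer $r\ge1$ and an open set $W\subset\Omega$, we write

$$C(W):=\mathsf H_r(W,W\setminus X).$$

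When a subspace $T$ is understood, $\Delta(x,s):=\{x+v:v\in T^\perp,\ \|v\|\le s\}$ denotes a normal disc.

**Lemma 7** *Let $\mathcal B(x,R)\subset\Omega$, and let $T$ be a subspace such that*

$$\big|D(x+v)-\operatorname{dist}[v,T]\big|\le\mu R/8\quad\text{whenever }\|v\|<R.$$

*Let $\iota:C(\mathcal B(x,R/2))\to C(\mathcal B(x,R))$ be induced by inclusion.*

(a) *If $\operatorname{codim}T>r$, then $\iota=0$.*

(b) *If $\operatorname{codim}T=r$, then $\Delta(x,R/4)$ represents a nonzero class in $C(\mathcal B(x,R/2))$, and the image of this class generates the image of $\iota$.*

*Proof* For either ball $B$, the boundary map identifies $C(B)$ with the reduced group $\tilde{\mathsf H}_{r-1}(B\setminus X)$. The set

$$E:=\{x+v:\ \|v\|<R,\ \operatorname{dist}[v,T]>\mu R/8\}$$

misses $X$ and contains every point of $\mathcal B(x,R)$ at which $D>\mu R/4$. It deformation retracts onto the boundary sphere $S$ of $\Delta(x,R/4)$.

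By (5), $\varphi_{R/2}$ maps $\mathcal B(x,R/2)\setminus X$ into $E$, and is homotopic to the inclusion within $\mathcal B(x,R)\setminus X$. So the image of $\iota$ lies in the image of $\tilde{\mathsf H}_{r-1}(S)$. This proves (a) and the second part of (b).

On $S$ we have $D\ge R/4-\mu R/8>\mu R/4$, so the homotopy keeps $S$ inside $E$. In case (b), $\varphi_{R/2}$ therefore sends the class of $S$ to the generator of $\tilde{\mathsf H}_{r-1}(E)$. Hence that class is nonzero. □

We can now answer the question of the Introduction.

**Theorem 1** *Assume that Problem (1) is $(\omega,\theta)$-calm at $x^*$ with $\theta<c_n\omega$. Then $\operatorname{rank}J(y)=\operatorname{rank}J(x^*)$ for all $y\in X$ sufficiently close to $x^*$.*

*Proof* Let $d$ be the largest value of $\dim T_y$ on $X\cap\Omega$, and let $M$ be the set where it is attained. After shrinking $\Omega$ until $d$ no longer decreases, we have $0\in\overline M$. We must show that $M$ is a neighborhood of $0$ in $X$.

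Suppose first that $d=n$. If $y\in\Omega$ is a boundary point of $X$, then for every small $t>0$, (5) provides points within $2t$ of $y$ at which $D\ge\mu t$. By Lemma 1, $y\notin M$. So $M$ consists of interior points of $X$.

If $0$ were not an interior point, we could take $y\in M$ near $0$ and the largest open ball about $y$ contained in $X$. This ball touches a boundary point $y'\in\Omega$ of $X$. By Lemma 1, $T_{y'}$ contains a half-space, so $y'\in M$, a contradiction. Hence $H$ vanishes near $0$, and we are done.

From now on, $r:=n-d\ge1$.

*Step 1: gluing.* We claim that $\mathsf H_{r-1}(W,W\setminus X)=0$ for every open $W\subset\Omega$. By (4), a subset of diameter at most $\rho$ of one of the sets in Lemma 2(a) is a Lipschitz graph over a subset of $T$. So $X\cap\Omega$ is a countable union of Lipschitz images of subsets of $\mathbb R^d$. For an affine $(r-1)$-simplex $\sigma$, the difference set $(X\cap\Omega)-\sigma$ is thus a countable union of Lipschitz images of subsets of $\mathbb R^{n-1}$, and has measure zero.

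Every class in $\mathsf H_{r-1}(W,W\setminus X)$ is represented by a chain of affine simplices. Small translations do not change the class, and almost all of them move the chain off $X$. This proves the claim.

The Mayer–Vietoris sequence

$$C(W_1\cap W_2)\to C(W_1)\oplus C(W_2)\to C(W_1\cup W_2)\to0$$

is therefore exact. By a *functional on $W$* we mean a linear map $C(W)\to\mathbb Z_2$. Functionals restrict to open subsets. By exactness, two functionals that agree on the intersection of their domains glue uniquely. The same holds for arbitrary families, by induction and because chains have compact support.

The *support* of a functional is the set of points such that its restriction to every neighborhood of the point is nonzero. The support is closed in $W$ and contained in $X$. By uniqueness of gluing, a functional vanishes on every open set that misses its support.

*Step 2: local description.* By Lemma 1, Lemma 7 applies at any $y\in X\cap\Omega$ with $T=T_y$ and all small $R$. This has three consequences.

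- Every support is contained in $M$, by part (a).
- Every $y\in M$ lies in the support of a functional on some neighborhood of $y$. Indeed, by (b) there is a functional on $\mathcal B(y,R/2)$ with value 1 on $\Delta(y,R/4)$. This disc meets $X$ only at $y$, so all smaller normal discs represent the same class.
- If two functionals both have $y$ in their support, then by (b) they agree near $y$. Hence functionals with the same domain and the same support are equal.

*Step 3: supports are open in $X$.* Let $Z$ be the support of a functional $\ell$ on $W$, and suppose that $Z$ is not open in $X$. Apply Lemma 4 with $\varepsilon<\mu/8$. As $b\in Z\subset M$, we have $\dim T=d$. The functional $\ell$ does not vanish on $\mathcal B(b,h)$, so Lemma 7 with $R=2h$ gives

$$\ell(\Delta(b,h/2))=1 .$$

Slide the center of this disc along the segment from $b$ to $\hat x$. The disc stays in $\mathcal B(b,2\Lambda h)$, and by (4) we have $D\ge h/2-2\varepsilon\Lambda h>0$ on its boundary. Hence $\ell(\Delta(\hat x,h/2))=1$. But this last disc lies in $\mathcal B(x,h)$, where $\ell$ vanishes. This is a contradiction.

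Steps 2 and 3 show that $M$ is open in $X$. They also show that each point of $M$ has a neighborhood $W$ carrying a functional with support $M\cap W$.

*Step 4: $M$ is closed in $\Omega$.* The set $F:=(\overline M\setminus M)\cap\Omega$ is closed in $\Omega$. By Steps 1 and 2, the functionals just found and the zero functional on $\Omega\setminus\overline M$ glue to a functional $\ell$ on $\Omega\setminus F$ with support $M$.

Suppose that $F\ne\emptyset$. Apply Lemma 2(b) with $\varepsilon=\mu/24$, and note that $\dim T<d$. Take $x\in M$ very close to a point of $F'$. Then $h:=\operatorname{dist}[x,F]>0$ is attained at some $b\in F'$, and we have $2h\le\rho$ and $\mathcal B(x,h)\subset\Omega\setminus F$. By (4), $\operatorname{dist}[x-b,T]\le\varepsilon h$, and therefore

$$\big|D(x+v)-\operatorname{dist}[v,T]\big|\le3\varepsilon h=\mu h/8\quad\text{whenever }\|v\|<h.$$

By Lemma 7(a), $\ell$ vanishes on $\mathcal B(x,h/2)$. This is impossible, since $x\in M$.

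So $F=\emptyset$. Hence $0\in M$, and $M$ is open in $X$. □

Theorem 1 of [1] is the special case in which $J$ is continuous.

## 3 Related results and examples

We begin with the optimality of $c_n$. For $n\le2$ it suffices to use the idea of Example 4 in [1] with a rounded triangular wave in place of the sine.

**Example 1** Given a small $\varepsilon>0$, choose a smooth function $s$ with $|s'|\le1$ and

$$(1-\varepsilon)\operatorname{dist}[t,\mathbb Z]\le|s(t)|\le\operatorname{dist}[t,\mathbb Z].$$

Put $f(t):=t^2s(1/t)$, $f(0):=0$ and $H(x):=(f(x_1),x_2,\dots,x_n)$. Then $f$ is differentiable and $|f'(t)|\le1+|t|$. If $k$ is an integer nearest to $1/t$, then

$$|t-1/k|=(1+O(t))\,t^2\operatorname{dist}[1/t,\mathbb Z].$$

So the problem is $(1-2\varepsilon,2+\varepsilon)$-calm at $0$. The rank is $n-1$ at the origin and $n$ at the isolated solutions $(1/k,0,\dots,0)$. Since $c_1=c_2=2$, these two constants are optimal.

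For $n\ge3$ the solution set will be a pinched tube whose cross-section is close to the boundary of a regular simplex. The difficulty is to round the corners of the simplex without raising $\theta/\omega$. We do so by spreading the rounding over many scales and using different equations at different scales. Below, the constants in $O(\varepsilon)$ depend only on $n$.

**Lemma 8** *Let $n\ge3$, $p:=n-1$, and let $\varepsilon>0$ be small. There are an integer $N$ and a smooth map $G:\mathbb R^p\to\mathbb R^N\times\mathbb R^p$, whose zero set $\Sigma$ is the boundary of a smooth convex body, with the following properties.*

(a) *$\|G(w)\|\ge(1-O(\varepsilon))\operatorname{dist}[w,\Sigma]$ for all $w$, and $G'$ has rank 1 on $\Sigma$.*

(b) *$\|G'(w)-G'(\tilde w)\|\le c_n+O(\varepsilon)$ for all $w,\tilde w$.*

(c) *With $Aw:=(0,w)$, the maps $G(w)-Aw$ and $G(w)-G'(w)w$ are bounded, and $G'(w)\to A$ as $\|w\|\to\infty$.*

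*Proof* Take unit vectors $u_1,\dots,u_n\in\mathbb R^p$ with sum zero and mutual distances $c_n$. Let $S$ be their convex hull, and define

$$\sigma(b,\tau):=\max_i\|b+\tau u_i\|,\qquad Q:=\Big\{(b,\tau):\|b\|\le1,\ 0\le\tau\le1,\ \sigma(b,\tau)\ge\tfrac1{2p}\Big\}.$$

Note that $\sigma\ge\tau$. Using a fine partition of unity, choose a smooth map $\Xi$ from a neighborhood of $Q$ to some $\mathbb R^N$ whose components are nonnegative, have supports of diameter at most $\varepsilon$, and satisfy

$$1-\varepsilon\le\sigma\|\Xi\|\le1\quad\text{on }Q.$$

Then choose $\lambda>0$ with $\lambda\log n\le\varepsilon$ and $\lambda\max_Q\|\Xi'\|\le\varepsilon$.

*Step 1: the convex body.* For $\eta>0$ let

$$s_\eta(w):=\eta\log\sum_i\exp(\langle u_i,w\rangle/\eta).$$

This function exceeds $\max_i\langle u_i,w\rangle$ by an amount between $0$ and $\eta\log n$. Its gradient lies in $S$, and its Hessian is positive definite with norm at most $1/\eta$. Write $\nabla s_\eta(w)=\sum\beta_ju_j$ with the exponential weights $\beta_j$. Then $\langle u_i,\nabla s_\eta(w)\rangle=(1+1/p)\beta_i-1/p$. So an index maximizing $\langle u_i,w\rangle$ also maximizes $\langle u_i,\nabla s_\eta(w)\rangle$.

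Since $\int_0^\lambda d\eta/\eta=\infty$, there is a probability measure $\nu$ with a smooth density, compactly supported in $(0,\lambda)$ and bounded by $\lambda/\eta$. Put

$$g:=\int s_\eta\,d\nu(\eta)-1,\qquad\Sigma:=\{g=0\}.$$

We have $g(0)\le\varepsilon-1$. Since $\max_i\langle u_i,w\rangle\ge\|w\|/p$, the convex body $\{g\le0\}$ lies in the closed ball of radius $p$. Its boundary $\Sigma$ is smooth and has positive curvature.

*Step 2: a map on the interior.* Where $t:=-g(w)>0$, define

$$\tau:=\nu((0,t)),\qquad b:=\int_{\eta>t}\nabla s_\eta(w)\,d\nu(\eta).$$

Then $\nabla g\in b+\tau S$, so $\|\nabla g\|\le\sigma(b,\tau)$. The bound on the density gives $t\|\nabla\tau\|\le\lambda$ and $t\|b'\|\le2\lambda$.

If $t\ge\lambda$, then $\sigma\ge\tau=1$. If $t<\lambda$, then $\langle\nabla g(w),w\rangle\ge g(w)-g(0)\ge1/2$, so $\sigma\ge1/(2p)$. Thus $(b,\tau)\in Q$, and we may define

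$$G_1(w):=g(w)\,\Xi(b,\tau).$$

Its derivative is

$$G_1'=e\,a^\top+O(\varepsilon),\qquad e:=\Xi/\|\Xi\|,\quad a:=\nabla g/\sigma,\quad\|a\|\le1.$$

Mark with a tilde the quantities belonging to a second point $\tilde w$. If $\langle e,\tilde e\rangle>0$, then $(b,\tau)$ and $(\tilde b,\tilde\tau)$ are within $\varepsilon$ of each other. In that case

$$\|a-\tilde a\|\le\tau c_n/\sigma+O(\varepsilon)\le c_n+O(\varepsilon).$$

For a unit vector $v$ and $\kappa:=\langle e,\tilde e\rangle\in[0,1]$,

$$\|(ea^\top-\tilde e\tilde a^\top)v\|^2=(1-\kappa)\big(\langle a,v\rangle^2+\langle\tilde a,v\rangle^2\big)+\kappa\langle a-\tilde a,v\rangle^2 .$$

As $2\le c_n^2$, any two values of $G_1'$ differ by at most $c_n+O(\varepsilon)$.

To obtain the error bound, let $i$ maximize $\langle u_i,w\rangle$. By Step 1, $\sigma=\|b+\tau u_i\|$. Put $v:=(b+\tau u_i)/\sigma$ and let $h>0$. For $\eta>t$ we use the convexity of $s_\eta$. For $\eta<t$ we use

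$$s_\eta(w+hv)\ge s_\eta(w)+h\langle u_i,v\rangle-\eta\log n.$$

Integration gives $g(w+hv)\ge-t+h\sigma-\lambda t\log n$. Hence

$$\operatorname{dist}[w,\Sigma]\le(1+\varepsilon)t/\sigma\le(1+O(\varepsilon))\|G_1(w)\|.\tag{7}$$

*Step 3: a map on the exterior.* For small $t_0>0$, the nearest point projection $P$ onto $\Sigma$ is smooth on $\{g>-t_0\}$. On this set put $G_2(w):=w-P(w)$, so that $\|G_2(w)\|=\operatorname{dist}[w,\Sigma]$.

Where $g\ge0$, the matrix $P'(w)$ is symmetric and annihilates the normal at $P(w)$. Its other eigenvalues are $(1+k_j\operatorname{dist}[w,\Sigma])^{-1}$, where $k_j>0$ are the principal curvatures at $P(w)$.

Take $t_0$ smaller than every point of the support of $\nu$. On the collar $\{-t_0<g<0\}$ we then have $\tau=0$ and $a=\nabla g/\|\nabla g\|$. After decreasing $t_0$, we also have $G_2'=aa^\top+O(\varepsilon)$ there. Thus every value of $G_2'$ is within $O(\varepsilon)$ of a symmetric matrix with eigenvalues in $[0,1]$, and any two values differ by at most $1+O(\varepsilon)$. On the collar, $\|G_1\|$ and $\|G_2\|$ are at most $4p|g|$, and

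$$\|G_1'v\|=\|G_2'v\|+O(\varepsilon)\quad\text{for all unit vectors }v.\tag{8}$$

*Step 4: joining the two maps.* Choose a smooth $\alpha:\mathbb R\to[0,\pi/2]$ which equals $0$ on $(-\infty,-t_0/2]$, equals $\pi/2$ on a neighborhood of $[0,\infty)$, and satisfies $|t\alpha'(t)|\le\varepsilon$. With $\chi_1:=\cos\alpha(g)$ and $\chi_2:=\sin\alpha(g)$, define

$$G:=(\chi_1G_1,\ \chi_2G_2).$$

Then $G$ is smooth and $G'=(\chi_1G_1',\chi_2G_2')+O(\varepsilon)$. Property (a) follows from (7) and Step 3.

For (b), put $\kappa_j:=\chi_j(w)\chi_j(\tilde w)$, so that $\kappa_j\ge0$ and $\kappa_1+\kappa_2\le1$. Expanding the square and using (8), we find for a unit vector $v$ that

$$\begin{aligned}\|(G'(w)-G'(\tilde w))v\|^2={}&(1-\kappa_1-\kappa_2)\big(\|G'(w)v\|^2+\|G'(\tilde w)v\|^2\big)\\&+\sum_{j:\,\kappa_j>0}\kappa_j\|(G_j'(w)-G_j'(\tilde w))v\|^2+O(\varepsilon).\end{aligned}$$

Since $\|G'\|\le1+O(\varepsilon)$, the right side is at most $c_n^2+O(\varepsilon)$.

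Finally, where $g\ge0$ we have $G(w)-Aw=(0,-P(w))$ and $G(w)-G'(w)w=(0,(P'(w)-I)P(w))$. As $P'(w)\to0$ at infinity, (c) follows. □

**Example 2** Let $n\ge3$ and take $G$ from Lemma 8. For $(s,z)\in\mathbb R\times\mathbb R^{n-1}$ put

$$H(s,z):=\begin{cases}s^2G(z/s^2),&s\ne0,\\ Az,&s=0.\end{cases}$$

By (c), $H(s,z)=Az+O(s^2)$, so $H$ is differentiable at every point $(0,z)$, with Jacobian $[\,0\ \ A\,]$. For $s\ne0$ and $w=z/s^2$,

$$J(s,z)=\big[\,2s(G(w)-G'(w)w)\quad G'(w)\,\big].$$

In particular, $J$ is continuous away from the origin. The solution set is $X=\{(s,s^2w):s\in\mathbb R,\ w\in\Sigma\}$. Measuring distances within each slice $s=\text{const}$, we get (2) with $\omega=1-O(\varepsilon)$. By (b) and (c), inequality (3) holds near the origin with $\theta=c_n+O(\varepsilon)$.

The rank of $J$ is $n-1\ge2$ at the origin and 1 at every other solution. Together with Example 1, this shows that *$c_n$ cannot be replaced by a larger constant in Theorem 1, for any $n$.* Moreover, $X$ is homeomorphic to two cones over a sphere, joined at their vertices. So it is not a manifold, nor a homology manifold.

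We turn to the shape of the solution set. A *homology $d$-manifold* will mean a Euclidean neighborhood retract whose integral local homology groups at every point are those of $\mathbb R^d$. A metric space has the *disjoint disc property* if any two continuous maps of the closed 2-disc into it can be uniformly approximated by maps with disjoint images. We use two known facts, as stated in [11, Theorems 2.4 and 6.1], where they are applied to spaces with an upper curvature bound.

- A homology manifold of dimension at most 2 is a topological manifold.
- (Edwards–Quinn) A connected homology manifold of dimension at least 5 is a topological manifold if it has a manifold point and the disjoint disc property.

**Theorem 2** *Assume that Problem (1) is $(\omega,\theta)$-calm at $x^*$ with $\theta<c_n\omega$, and let $d:=n-\operatorname{rank}J(x^*)$. Then a neighborhood of $x^*$ in $X$ is a homology $d$-manifold. If $d\notin\{3,4\}$, it is a topological $d$-manifold.*

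*Proof* We keep the notation of Section 2. By Theorem 1 we may assume that $\dim T_y=d$ on $X\cap\Omega$. Let $\Omega_1:=\mathcal B(0,\delta_1)$ with $(1+1/\mu)\delta_1<\delta_0$.

By (5), the backward trajectory of $x\in\Omega_1\setminus X$ has duration at most $D(x)/\mu$ and converges to a point $\psi(x)\in X$. Setting $\psi(x):=x$ on $X$, we have

$$\|\psi(x)-x\|\le D(x)/\mu.\tag{9}$$

This gives continuity of $\psi$ at points of $X$. At any other point, flow backward until $D$ is small, and use continuity of the flow and the same estimate for the rest of the trajectory. So $\psi$ is continuous, and $Y:=X\cap\Omega_1$ is a retract of the open set $\psi^{-1}(\Omega_1)\cap\Omega_1$.

Fix $y\in Y$ and let $\pi$ be the projection onto $y+T_y$. Consider near $y$ the homotopies

$$\psi\big((1-s)x+s\pi(x)\big)\quad(x\in X),\qquad(1-s)x+s\pi(\psi(x))\quad(x\in y+T_y).$$

By Lemma 1 and (9), they fix $y$ and move every other point $x$ by $o(\|x-y\|)$, so they never send it to $y$. By excision, $\pi$ and $\psi$ induce inverse isomorphisms between the local homology groups of $X$ and of $y+T_y$ at $y$. Hence $Y$ is a homology $d$-manifold. This also settles the case $d\le2$.

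Let $d\ge5$, and suppose that the set $F$ of non-manifold points of $Y$ is nonempty. It is closed in $Y$. Apply Lemma 2(b) with $\varepsilon=\mu/20$, move the origin to a point of $F'$, and let $F_0\subset F'$ be a small compact neighborhood of this point in $F$.

By (4), $F_0$ is the graph of a $2\varepsilon$-Lipschitz map from $\pi_T(F_0)$ to $T^\perp$. Extend this map to $T$ by Kirszbraun's theorem, and let $\gamma:T\to\mathbb R^n$ parametrize the extended graph. Applying (4) at a nearest point of $F$, we get

$$\|x-\gamma(\pi_Tx)\|\le3\varepsilon\operatorname{dist}[x,F]\quad\text{for }x\in Y\text{ near }0.\tag{10}$$

Similarly, for small $t\in T$ and $k:=\operatorname{dist}[t,\pi_T(F_0)]$, we have $D(\gamma(t))\le4\varepsilon k$. By (9), $\|\pi_T\psi(\gamma(t))-t\|\le k/5$. If $\psi(\gamma(t))\in F$, the left side is at least $k$, so $k=0$. Thus, for small $t$,

$$\psi(\gamma(t))\in F\quad\Longrightarrow\quad t=\pi_T\psi(\gamma(t))\in\pi_T(F_0).\tag{11}$$

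Let $Y_0$ be a small connected open neighborhood of $0$ in $Y$. It has a manifold point. Otherwise (11) would show that $\pi_T(F_0)$ is a neighborhood of $0$ in $T$, so that $Y$ coincides near $0$ with the manifold $\gamma(T)$.

To verify the disjoint disc property, let $f_1,f_2$ be maps of the disc into $Y_0$, and let $\eta>0$ be small. Since $d\ge5$, there are maps $g_1,g_2$ into $T$ with disjoint images and $\|g_i-\pi_Tf_i\|\le\varepsilon\eta$. Choose continuous functions $\chi_i$ with values in $[0,1]$, equal to 1 where $\operatorname{dist}[f_i,F]\le\eta$ and to 0 where $\operatorname{dist}[f_i,F]\ge2\eta$. Put

$$\tilde f_i:=\psi\big((1-\chi_i)f_i+\chi_i\,\gamma\circ g_i\big).$$

By (9) and (10), $\|\tilde f_i-f_i\|\le8\varepsilon\eta(1+1/\mu)<\eta$. Wherever $\tilde f_i$ takes a value in $F$, we therefore have $\chi_i=1$, and $\pi_T\tilde f_i=g_i$ by (11). So the images of $\tilde f_1$ and $\tilde f_2$ intersect in a compact subset $K$ of the manifold $Y_0\setminus F$.

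Choose compact polyhedral neighborhoods $Q_i$ of $\tilde f_i^{-1}(K)$ which are mapped into this manifold. By general position there, arbitrarily small changes of the restrictions $\tilde f_i|_{Q_i}$ make their images disjoint. Extend these changes to the disc by Tietze's theorem and compose with $\psi$. By compactness, small enough changes create no other intersections.

Thus $Y_0$ has the disjoint disc property. By the Edwards–Quinn theorem it is a manifold, which contradicts $0\in F$. □

Examples 1 and 2 show that $c_n$ is optimal in Theorem 2 as well. For $d=3$ and $d=4$ we do not know whether $X$ must be a topological manifold.

Corollary 2 of [1], on isolated solutions, has a threshold that does not depend on $n$.

**Corollary 1** *If Problem (1) is $(\omega,\theta)$-calm at $x^*$ with $\theta<2\omega$, then isolated solutions do not accumulate at $x^*$. The constant 2 is optimal for every $n$.*

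*Proof* Lemma 3 requires only $\theta<2\omega$, and it joins every nearby solution to $x^*$ by a path in $X$. Optimality follows from Example 1. □

The last example shows that Theorem 2 cannot deliver a $C^1$ manifold, even when $\theta/\omega$ is barely above 1.

**Example 3** Let $\alpha:[0,\infty)\to[0,\pi]$ be smooth, equal to $\pi$ near $0$ and to $0$ on $[1,\infty)$, with $t|\alpha'(t)|\le\varepsilon$. For $k\ge1$ consider the disjoint plane discs with centers $x^k:=(2^{-k},0)$ and radii $8^{-k}$. In the $k$-th disc let $R(x)$ be the rotation through the angle $\alpha(8^k\|x-x^k\|)$, and put

$$u(x):=R(x)e_2,\qquad H(x):=\langle u(x),x-x^k\rangle\,u(x),\qquad\Phi(x):=x^k+R(x)(x-x^k).$$

Outside the discs put $H(x):=(0,x_2)$ and $\Phi(x):=x$.

The map $H$ is smooth away from the origin. It is differentiable at the origin because $8^{-k}=o(2^{-k})$. Each $J(x)$ is within $2\varepsilon$ of an orthogonal projection. The map $\Phi$ is a $(1+\varepsilon)$-Lipschitz bijection with $\|H(\Phi(x))\|=|x_2|$. So the problem is $\big((1+\varepsilon)^{-1},1+4\varepsilon\big)$-calm at $0$, and both theorems apply when $\varepsilon$ is small.

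However, in each disc the curve $X=\Phi(\mathbb R\times\{0\})$ has chords in all directions. Near the origin it is therefore not a graph in any linear coordinates.

## 4 The theorem and iterative methods for nonlinear equations

Let $y$ be a solution near $x^*$ and let $v\perp T_y$. Lemma 1 and (2) give $\|J(y)v\|\ge\omega\|v\|$. Under the hypothesis of Theorem 1, the Jacobian at every nearby solution thus has the same number of singular values in $[\omega,\infty)$, and all its other singular values vanish. A method that truncates the singular value decomposition still has a well-defined target rank on the solution set.

This does not make the system equivalent to a regular one in the way it is for continuous $J$. In that case, the proof of Theorem 2 in [1] shows that (1) is locally equivalent to $J(x^*)^\top H(x)=0$. In Example 3 the latter equation also holds on all the circles where the angle of rotation is $\pi/2$, and these circles accumulate at $x^*=0$. Consequently, the Gauss–Newton iteration with frozen Jacobian,

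$$x^+=x-J(x^*)^\dagger H(x),$$

has fixed points arbitrarily close to $x^*$ that are not solutions. For $\omega<\theta<c_n\omega$, then, the rank remains constant although this reduction can fail, and a convergence analysis in that range cannot rely on it.
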